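\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{Identification of distributions for multi-category risks based on prevalences and pairwise c-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

The logit-normal distribution for the risks of $K$ outcome categories has exactly as many parameters as there are free prevalences and pairwise c-statistics. For $K=2$, these summaries are known to identify it. We prove that they identify it for every $K$, whatever the prevalences, if no pairwise c-statistic exceeds 0.8. They also identify it at any given level of discrimination if one category is sufficiently common. Some restriction is necessary: for every $K\ge3$, there is an open set of summaries each of which is shared by at least $2^{K-2}$ logit-normal distributions. The results bear on the design of studies for multinomial risk prediction models, where the joint distribution of risks may have to be recovered from a published report.

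\subsection*{Background}

Planning a study of a risk prediction model often requires the distribution of risks, while earlier reports give only outcome prevalence and discrimination. For a binary outcome, Sadatsafavi, Lee, and Petkau (2024) proved that the mean and the c-statistic identify this distribution within the beta, logit-normal, or probit-normal family. Their proof rests on the fact that two CDFs from such a family cross at most once.

Many clinical outcomes have more than two categories. Reports of multinomial models can give a prevalence for each category and a c-statistic for each pair of categories (Van Calster et al.\ 2012). Sample size calculations for such models treat the pairs one at a time as binary problems (Pate et al.\ 2023; Gehringer et al.\ 2023). This does not supply a joint distribution of risks, which is needed to evaluate decisions that involve several categories at once.

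The natural candidate is the multivariate logit-normal distribution (Aitchison and Shen 1980), which arises when the linear predictors are jointly normal. With $K$ categories it has $K-1$ location parameters and $K(K-1)/2$ covariance parameters. These match, in number, the free prevalences and the pairwise c-statistics, which suggests that the binary result should carry over. But there are no longer two CDFs to cross. Nor can the binary result be applied to each pair: among subjects in two given categories, the log-odds is generally not normal, and its distribution depends on all the other categories.

We show that the suggestion is false in general for every $K\ge 3$, and true over a range of discrimination that depends on neither $K$ nor the prevalences. We are not aware of an earlier result in either direction. The main tool is the calculus for matrix-valued weights of Cordero-Erausquin (2019), which builds on Raufi (2013).

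\subsection*{Notation and definitions}

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb{R}^K$, and $\cH$ the subspace of vectors whose entries sum to zero. Let $\eta\sim\mbox{Normal}(\mu,\Sigma)$ take values in $\cH$. We allow $\Sigma$ to be singular, and call it nonsingular if it is invertible on $\cH$. The risks are $p_j=e^{\eta_j}/\sum_l e^{\eta_l}$, and the distribution of $p$ is called \emph{logit-normal}. Since $\eta$ is the centered version of $\log p$, different $(\mu,\Sigma)$ give different distributions. The response satisfies $P(Y=j\mid p)=p_j$. The prevalences are $m_j=\E p_j$, and $\E_j$ denotes expectation given $Y=j$.

Put $s_{jk}=\log(p_j/p_k)=\eta_j-\eta_k$ and $D_{jk}=\Var(s_{jk})$. The \emph{pairwise c-statistic} $c_{jk}$ is the probability that $s_{jk}$ is larger for a subject from category $j$ than for an independent subject from category $k$, with ties counting one half. This is the conditional-risk definition of Van Calster et al.\ (2012). By Bayes' rule, with $p'$ an independent copy of $p$,
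\begin{equation}\label{eq:c}
1-c_{jk}=\frac{\E\min(p_jp_k',\,p_kp_j')}{2m_jm_k}.
\end{equation}
We write $\Phi$ and $\phi$ for the standard normal CDF and PDF, and $z_{jk}=\Phi^{-1}(c_{jk})$.

The Jacobian of $\eta\mapsto p$ is
\[
C=\diag(p)-pp^T=\sum_jp_j(e_j-p)(e_j-p)^T .
\]
It is positive definite on $\cH$, and $y^TCy$ is the variance of the entries of $y$ under the weights $p$. Throughout, $D$ is an upper bound for all the $D_{jk}$, and $\omega$ is the largest eigenvalue of $\Sigma^{1/2}C\Sigma^{1/2}$. For a unit vector $x$, the entries of $\Sigma^{1/2}x$ differ by at most $\sqrt D$. Hence, for every probability vector $p$,
\begin{equation}\label{eq:omega}
\omega\le D/4,\qquad \omega\le D(1-p_1),\qquad C\Sigma C\preceq\omega C .
\end{equation}
Three constants will recur:
\[
\rho=1+\frac D4,\qquad \delta=\frac{\rho-1}{2\sqrt\rho},\qquad \chi=\Big(\frac43\Big)^{\rho/2}e^{D/6}.
\]

\subsection*{Theorems}

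\textbf{Theorem 1.} \emph{For every $c^*<1$ there is an $\varepsilon(c^*)>0$ such that the following holds for all $K\ge2$. Suppose a logit-normal distribution satisfies one of these conditions:}
\begin{itemize}
\item[(a)] \emph{$c_{jk}\le0.8$ for all $j\ne k$;}
\item[(b)] \emph{$c_{1k}\le c^*$ for all $k\ge2$, and $m_1\ge1-\varepsilon(c^*)$.}
\end{itemize}
\emph{Then no other logit-normal distribution has the same prevalences and pairwise c-statistics.}

\textbf{Theorem 2.} \emph{For every $K\ge3$ there is a nonempty open set of prevalences and pairwise c-statistics, each point of which is attained by at least $2^{K-2}$ logit-normal distributions with nonsingular $\Sigma$. For $K=3$, two distributions with identical summaries can have an arbitrarily large ratio of the determinants of $\Sigma$ on $\cH$.}

Theorem 1 is proved next. The counterexamples of Theorem 2 are constructed in the Appendix.

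\subsection*{Proof}

We join two candidate distributions by a path with constant prevalences. Along it, $c_{jk}$ changes for two reasons: directly, because $D_{jk}$ changes, and indirectly, because subjects are redistributed among the categories. We show that the indirect effects cannot cancel all the direct effects at once.

\subsubsection*{The derivative of a c-statistic}

Given positive prevalences $m$ and a covariance $\Sigma$, exactly one $\mu\in\cH$ gives $\E p=m$. It minimizes $\E\log\sum_je^{\eta_j}-m^T\mu$. This function has Hessian $\E C$, so it is strictly convex. By Jensen's inequality it is at least $\max_j\mu_j-m^T\mu$, so it is coercive on $\cH$. The minimizer, and by (\ref{eq:c}) every $c_{jk}$, is continuous in $(m,\Sigma)$.

Fix $m$, let $\Sigma_t=\Sigma_0+tB$, $0\le t\le1$, be a segment of covariance matrices, and let $\mu_t$ be the corresponding means. By the implicit function theorem $\mu_t$ is differentiable. For smooth $f$ with bounded derivatives, Gaussian integration by parts gives
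\[
\frac{d}{dt}\E f(\eta)=\E\,\mathcal{D}f(\eta),\qquad \mathcal{D}f=\tfrac12\tr(B\nabla^2f)+\dot\mu^T\nabla f .
\]
Define
\[
\Delta_{jk}=\tfrac12(e_j-e_k)^TB(e_j-e_k),\qquad g=\dot\mu+\tfrac12(B_{11},\dots,B_{KK})^T-Bp,\qquad \psi_j=g_j-p^Tg .
\]
From $\nabla p_j=p_j(e_j-p)$ and $\nabla^2p_j=p_j\{(e_j-p)(e_j-p)^T-C\}$ we get $\mathcal{D}p_j=p_j\psi_j$. As the prevalences are constant,
\begin{equation}\label{eq:centered}
\E_j\psi_j=0\ \text{ for all }j,\qquad\text{that is,}\qquad \E(Cg)=0 .
\end{equation}

For a pair with $D_{jk}>0$, let $f_j,f_k$ and $F_j,F_k$ be the PDFs and CDFs of $s=s_{jk}$ in the two categories. They are smooth, and $f_j/f_k=(m_k/m_j)e^s$. Put
\[
q=\int f_jf_k,\qquad G_{jk}=F_k(s)/q,\qquad r_{jk}=f_k(s)/q .
\]
Exchanging $j$ and $k$ gives $G_{kj}=\{1-F_j(s)\}/q$ and $r_{kj}=f_j(s)/q$. Thus
\begin{equation}\label{eq:r}
\nabla_\eta G_{jk}=r_{jk}(e_j-e_k),\qquad \E_jr_{jk}=1,\qquad p_jr_{jk}/m_j=p_kr_{kj}/m_k .
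\end{equation}

\textbf{Lemma 1.} \emph{$\dot c_{jk}=q\,\{\Delta_{jk}+\E_j(\psi_jG_{jk})+\E_k(\psi_kG_{kj})\}$.}

\emph{Proof.} For $l\in\{j,k\}$ and a fixed smooth function $u$ with bounded derivatives, applying $\mathcal{D}$ to $p_lu(s)$ gives
\[
\frac d{dt}\E_lu(s)=\E_l\{\psi_lu(s)+v_lu'(s)+\Delta_{jk}u''(s)\},\qquad v_l=\{\dot\mu+B(e_l-p)\}^T(e_j-e_k).
\]
Since $c_{jk}=\E_jF_k(s)=1-\E_kF_j(s)$, its derivative is the sum of this expression for $(l,u)=(j,F_k)$ and for $(l,u)=(k,-F_j)$. By (\ref{eq:centered}), the first terms give the two expectations in the lemma. The law of $\eta$ given $s$ is the same in both categories, and $v_j-v_k=2\Delta_{jk}$, so the second terms sum to $2\Delta_{jk}q$. The third terms sum to $\Delta_{jk}\int(f_jf_k'-f_kf_j')=-\Delta_{jk}q$. \hfill$\square$

\subsubsection*{A bound on the indirect effects}

We use the following facts from Cordero-Erausquin (2019, Facts 7--9). Let $M$ be a smooth, integrable function on $\mathbb{R}^n$ whose values are positive definite matrices. For vector-valued functions put $\langle f,h\rangle=\int f^TMh$, with norm $\|\cdot\|$. Let $\Gamma_a=M^{-1}\partial_aM$ and $\cL=-\sum_a(\partial_a+\Gamma_a)\partial_a$. For smooth $f$ and smooth, compactly supported $h$,
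\begin{equation}\label{eq:bochner}
\langle f,\cL h\rangle=\sum_a\langle\partial_af,\partial_ah\rangle,\qquad
\|\cL h\|^2=\sum_{a,b}\|\partial_a\partial_bh\|^2-\sum_{a,b}\langle(\partial_b\Gamma_a)\partial_ah,\partial_bh\rangle .
\end{equation}
Moreover, the functions $\cL h$ are dense in the orthogonal complement of the constant functions. We abbreviate $\|\nabla h\|^2=\sum_a\|\partial_ah\|^2$ and $\|\nabla^2h\|^2=\sum_{a,b}\|\partial_a\partial_bh\|^2$.

Write $\eta=\mu+Ax$, where $A=\Sigma^{1/2}$ and $x$ is standard normal on $\cH$. From now on, gradients are with respect to $x$.

\textbf{Lemma 2.} \emph{Let $X_1,\dots,X_K$ be smooth functions of $x$ with bounded gradients such that $\sum_jp_j\nabla X_j=0$. Then}
\[
\Big\{\sum_jm_j\E_j(\psi_jX_j)\Big\}^2\le\kappa\sum_jm_j\Big\{\frac{1+\rho}2\,|\E_j\nabla X_j|^2+\frac12\,\E_j|\nabla X_j-\E_j\nabla X_j|^2\Big\},
\]
\emph{where $\kappa$ is the smaller of $\frac18\E\tr(BCBC)$ and $\E\{\omega\tr(BCBC)\}$.}

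\emph{Proof.} Take $M$ to be $C$ times the standard normal density, acting on $\cH$. We identify vectors that differ by a multiple of $(1,\dots,1)$. Then $\langle f,h\rangle=\E f^TCh$, and the left side of the lemma is $\langle g,X\rangle^2$.

Let $v_a$ be the image under $A$ of the $a$th vector of an orthonormal basis of $\cH$. The form $f^T(\partial_aC)h$ is the third joint central moment of $f$, $v_a$, and $h$ under the weights $p$. With $\circ$ denoting the entrywise product, this gives
\[
\Gamma_ah=v_a\circ h-(p^Tv_a)h-(p^Th)v_a-x_ah .
\]
Since $\partial_bp=Cv_b$,
\[
-(\partial_b\Gamma_a)h=(v_a^TCv_b)h+(h^TCv_b)v_a+1_{\{a=b\}}h .
\]
(The first two terms are the classical curvature of the Fubini--Study metric, in real form.) Let $J$ be the Jacobian of $h$, let $N=C^{1/2}JAC^{1/2}$, and let $N_s$ be the symmetric part of $N$. With $|\cdot|$ the Frobenius norm, the three terms contribute $\E|N|^2$, $\E\tr(N^2)$, and $\|\nabla h\|^2$ to (\ref{eq:bochner}). Hence
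\begin{equation}\label{eq:b2}
\|\cL h\|^2=\|\nabla^2h\|^2+\|\nabla h\|^2+2\E|N_s|^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the constant functions. By (\ref{eq:bochner}) and (\ref{eq:b2}), $|\langle f,\cL h\rangle|\le\|\nabla f\|\,\|\cL h\|$. Density then gives $\|f-\Pi f\|\le\|\nabla f\|$.

By (\ref{eq:centered}), there is a sequence of functions $h$ along which $\cL h\to g$. Along it, $\|\cL h\|^2-\langle g,\cL h\rangle\to0$. Put $\tilde B=C^{1/2}BC^{1/2}$, so that $|\tilde B|^2=\tr(BCBC)$. As $\partial_ag=-BCv_a$, we have $\langle g,\cL h\rangle=-\E\tr(\tilde BN_s)$. So (\ref{eq:b2}) becomes
\[
\|\nabla^2h\|^2+\|\nabla h\|^2\le\E\big(|\tilde B|\,|N_s|-2|N_s|^2\big)+o(1).
\]
The expectation is at most $\frac18\E|\tilde B|^2$. Because $|N|^2\le\omega\tr(J^TCJ)$, it is also at most $(\E\,\omega|\tilde B|^2)^{1/2}\|\nabla h\|$. In either case we obtain
\[
\sum_a\big(\|\Pi\partial_ah\|^2+2\|\partial_ah-\Pi\partial_ah\|^2\big)\le\|\nabla h\|^2+\|\nabla^2h\|^2\le\kappa+o(1).
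\]
Now $\langle g,X\rangle$ is the limit of $\sum_a\langle\partial_ah,\partial_aX\rangle$. Split each factor into its projection and the remainder. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
\langle g,X\rangle^2\le\kappa\sum_a\big(\|\Pi\partial_aX\|^2+\tfrac12\|\partial_aX-\Pi\partial_aX\|^2\big)=\frac\kappa2\sum_a\big(\|\partial_aX\|^2+\|\Pi\partial_aX\|^2\big).
\end{equation}

Since $p^T\partial_aX=0$, we have $\|\partial_aX\|^2=\sum_jm_j\E_j(\partial_aX_j)^2$. For the same reason, $\langle y,\partial_aX\rangle=\sum_jm_jy_j\E_j\partial_aX_j$ for any constant vector $y$. Normalize $y$ so that $m^Ty=0$. By the Gaussian Poincar\'e inequality and (\ref{eq:omega}),
\[
\sum_jm_jy_j^2=\|y\|^2+\Var(p^Ty)\le\|y\|^2+\E\,y^TC\Sigma Cy\le\rho\|y\|^2 .
\]
Therefore $\|\Pi\partial_aX\|^2\le\rho\sum_jm_j(\E_j\partial_aX_j)^2$. Substituting in (\ref{eq:dual}) proves the lemma. \hfill$\square$

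The splitting used in (\ref{eq:dual}) follows an idea of Cordero-Erausquin, Fradelizi, and Maurey (2004), and we also need its scalar form. Let $M=e^{-V}$ be a PDF on $\mathbb{R}$ with $V''\ge a>0$. Then (\ref{eq:bochner}) gives $\E(\cL h)^2\ge\E(h'')^2+a\E(h')^2$. By density, $\Var f\le\E(f')^2/a$. Applying this to $f=h'$ gives $\E(\cL h)^2\ge a\{(\E h')^2+2\Var h'\}$. Using density once more,
\begin{equation}\label{eq:scalar}
\Var f\le\frac{\E(f')^2+(\E f')^2}{2a}.
\end{equation}

\subsubsection*{Bounds for a single pair}

\textbf{Lemma 3.} \emph{Suppose $v=D_{jk}>0$, and write $c=c_{jk}$ and $z=z_{jk}$. Then}
\[
\text{(i) }\ \frac v\rho\le2z^2\le v,\ z>0;\qquad
\text{(ii) }\ \frac1{\sqrt\rho}\le\frac{2zq}{\phi(z)}\le\sqrt\rho;\qquad
\text{(iii) }\ 1-c\le2q;\qquad
\text{(iv) }\ \E_jr_{jk}^2\le\chi .
\]

\emph{Proof.} In any category, the negative log-density of $x$ has Hessian $I+ACA$, which lies between $I$ and $\rho I$. Both bounds pass to the marginal of a unit linear functional. The lower bound does so because marginals of log-concave functions are log-concave (Pr\'ekopa 1973). The upper bound does so because the second derivative for the marginal is the conditional mean of the second derivative minus the conditional variance of the first. Thus $1/v\le-(\log f_k)''\le\rho/v$.

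Let $w$ be the difference in $s$ between independent subjects from categories $j$ and $k$, so that $c=P(w>0)$. Since $f_j/f_k$ is proportional to $e^s$, the PDF of $w$ is $qe^{w/2-U(w)}$, where $U$ is even and $U(0)=0$. The same marginal argument, applied to the two subjects jointly, gives $1/(2v)\le U''\le\rho/(2v)$.

For (i), note that $c=\E(1+e^{-|w|})^{-1}$. The choice $U=w^2/(4u)$ corresponds to $w\sim\mbox{Normal}(u,2u)$, for which $c=\Phi(\sqrt{u/2})$. The likelihood ratio of $|w|$ with respect to this case is proportional to $e^{w^2/(4u)-U(w)}$. It is nonincreasing in $|w|$ for $u=v$ and nondecreasing for $u=v/\rho$. This proves (i).

For (ii) and (iii), let $Q(u)=\int_0^\infty e^{-w/2-w^2/(4u)}dw\le 2$. The function $Q$ is increasing and $Q(u)/\sqrt u$ is decreasing, so $Q(v)\le\sqrt\rho\,Q(v/\rho)$. The interval $[Q(v/\rho),Q(v)]$ contains $(1-c)/q=\int_0^\infty e^{-w/2-U(w)}dw$, which proves (iii). By (i) it also contains $Q(2z^2)=2z(1-c)/\phi(z)$. Taking the ratio proves (ii).

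For (iv), let $\Lambda(\alpha)=\log\int f_jf_k^{\alpha-1}$ for $1\le\alpha\le3$. Then $\Lambda''(\alpha)$ is the variance of $\log f_k$ under the PDF proportional to $e^{-V}$, where $V=-s-\alpha\log f_k$ and $\alpha/v\le V''\le\alpha\rho/v$. Apply (\ref{eq:scalar}) to $V+s$, using $\E V'=0$ and $\E(V')^2=\E V''$. This gives $\alpha^2\Lambda''(\alpha)\le v/\alpha+\rho/2$. Integrating twice,
\[
\log\E_jr_{jk}^2=\Lambda(1)-2\Lambda(2)+\Lambda(3)\le\frac v6+\frac\rho2\log\frac43\le\log\chi. \tag*{$\square$}
\]

\subsubsection*{Combining the pairs}

Suppose two different logit-normal distributions have the same prevalences and pairwise c-statistics. Their covariances $\Sigma_0$ and $\Sigma_1$ must differ, because $m$ and $\Sigma$ determine $\mu$. Join them by the path above, with $B=\Sigma_1-\Sigma_0$. Let $D$ bound all the $D_{jk}$ at both ends, and hence along the path. All integrals in $t$ are over $[0,1]$.

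By Lemma 3(i), each $D_{jk}$ either vanishes at both ends or is positive at both ends, with a ratio between $1/\rho$ and $\rho$. Consequently
\begin{equation}\label{eq:Delta}
|\Delta_{jk}|\le\tfrac12D(1-1/\rho)=D^2/(8\rho).
\end{equation}
For a pair with $D_{jk}>0$, Lemma 1 gives
\[
\frac{d}{dt}z_{jk}^2=\frac{2z_{jk}q}{\phi(z_{jk})}\{\Delta_{jk}+\E_j(\psi_jG_{jk})+\E_k(\psi_kG_{kj})\}.
\]
Let $\lambda_{jk}(t)=\lambda_{kj}(t)$ be the first factor on the right, divided by its integral. As $z_{jk}$ has the same value at both ends,
\begin{equation}\label{eq:balance}
\Delta_{jk}=-\int\lambda_{jk}\{\E_j(\psi_jG_{jk})+\E_k(\psi_kG_{kj})\}\,dt .
\end{equation}
By Lemma 3(ii), $\lambda_{jk}$ takes values in some interval $[l,\rho l]$. It has mean one, so
\begin{equation}\label{eq:lambda}
\int(\lambda_{jk}-1)^2dt\le(\rho l-1)(1-l)\le\delta^2 .
\end{equation}
For a pair with $D_{jk}=0$, set $G_{jk}=s_{jk}$ and $r_{jk}=\lambda_{jk}=1$. Then (\ref{eq:r}), (\ref{eq:balance}), and (\ref{eq:lambda}) hold trivially.

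We combine the equations (\ref{eq:balance}) using the entries of the following matrix as weights:
\[
L=\int\E(CBC)\,dt,\qquad \cN=\tr(BL)=\int\E\tr(BCBC)\,dt>0 .
\]
The rows of $L$ sum to zero, and $B_{jk}=\frac12(B_{jj}+B_{kk})-\Delta_{jk}$. Hence $\cN=-\sum_{j\ne k}L_{jk}\Delta_{jk}$, and (\ref{eq:balance}) gives
\begin{equation}\label{eq:main}
\cN=2\int\sum_jm_j\E_j(\psi_jX_j)\,dt,\qquad X_j=\sum_{k\ne j}\frac{L_{jk}}{m_j}\lambda_{jk}G_{jk}.
\end{equation}
By the last identity in (\ref{eq:r}), $\sum_jp_j\nabla X_j=0$, so Lemma 2 applies at each $t$.

To bound its right side, put $b_{jk}=(e_j-p)^TB(e_k-p)$ and
\[
a_j^2=\int\E_j\sum_kp_kb_{jk}^2\,dt,\qquad\text{so that}\qquad\sum_jm_ja_j^2=\cN .
\]
Since $Ce_j=p_j(e_j-p)$, we have $L_{jk}/m_j=\int\E_j(p_kb_{jk})\,dt$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rows}
\sum_k|L_{jk}|/m_j\le a_j .
\end{equation}
By (\ref{eq:r}), $\E_j\nabla X_j=\Sigma_t^{1/2}\{u_j+y_j(t)\}$, where
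\[
u_j=-\frac{Le_j}{m_j}=-\int\E_j\{CB(e_j-p)\}\,dt,\qquad y_j(t)=\sum_{k\ne j}\frac{L_{jk}}{m_j}(\lambda_{jk}-1)(e_j-e_k).
\]
There are four terms to bound.

First, (\ref{eq:omega}) holds for every $p$ and every $\Sigma_t$. So Jensen's inequality gives $u_j^T\Sigma_tu_j\le Da_j^2/4$.

Second, Minkowski's inequality with (\ref{eq:lambda}) and (\ref{eq:rows}) gives $\int y_j^T\Sigma_ty_j\,dt\le D\delta^2a_j^2$.

Third, $\int y_j\,dt=0$, so the cross term is $2\int(t-\frac12)u_j^TBy_j\,dt$. The entries of $u_j$ sum to zero and their absolute values sum to at most $a_j$. The $l$th entry of $B(e_j-e_k)$ is $\Delta_{lk}-\Delta_{lj}$ plus a constant. By (\ref{eq:Delta}), therefore, $|u_j^TB(e_j-e_k)|\le a_jD^2/(4\rho)$. Since $\int(t-\frac12)^2dt=1/12$, the cross term is at most $\delta D^2a_j^2/(4\sqrt3\rho)$.

Fourth, $\E_j(r_{jk}-1)^2\le\chi-1$ by Lemma 3(iv). Minkowski's inequality gives
\[
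\int\E_j|\nabla X_j-\E_j\nabla X_j|^2dt\le D(1+\delta^2)(\chi-1)a_j^2 .
\]

Apply Lemma 2, and then the Cauchy--Schwarz inequality in $t$, to (\ref{eq:main}). We obtain $\cN^2\le4H(D)\,\cN\int\kappa\,dt$, that is,
\begin{equation}\label{eq:final}
\cN\le4H(D)\int\kappa\,dt,
\end{equation}
where
\[
H(D)=\frac{1+\rho}2\,D\Big(\frac14+\delta^2+\frac{\delta D}{4\sqrt3\rho}\Big)+\frac D2(1+\delta^2)(\chi-1).
\]
It remains to contradict (\ref{eq:final}) under either condition of the theorem.

\emph{Condition (a).} Let $\bar z=\max z_{jk}$. For either distribution, apply Lemma 3(i) to the pair with the largest $D_{jk}$, taking $D$ equal to that value. If $\bar z^2<2$, this gives
\begin{equation}\label{eq:apriori}
\max_{j,k}D_{jk}\le\frac{2\bar z^2}{1-\bar z^2/2}.
\end{equation}
As $\Phi^{-1}(0.8)<0.842$, we may take $D=2.2$. Then $\rho=1.55$, $\delta<0.221$, and $\chi<1.804$, so
\[
H(2.2)<0.966+0.928<1.9 .
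\]
Since $\int\kappa\,dt\le\cN/8$, (\ref{eq:final}) gives $\cN\le0.95\,\cN$, a contradiction.

\emph{Condition (b).} Let $m_1\ge1-\varepsilon\ge1/2$. The PDF of $s_{1k}$ in category 1 is at most twice its marginal normal PDF. By Lemma 3(iii), $1-c^*\le2q\le4(2\pi D_{1k})^{-1/2}$ whenever $D_{1k}>0$. Because $\sqrt{D_{jk}}\le\sqrt{D_{1j}}+\sqrt{D_{1k}}$, we may take $D=16/(1-c^*)^2$.

Let $C_0=\sum_{j\ge2}p_j(e_j-e_1)(e_j-e_1)^T$. Then $p_1C_0\preceq C\preceq C_0$. So $\tr(BCBC)$ lies between $p_1^2\tr(BC_0BC_0)$ and $\tr(BC_0BC_0)$, and the last trace is a fixed nonnegative combination of the products $p_jp_k$.

Each $\log p_j$ is a $\sqrt D$-Lipschitz function of $x$. For an $l$-Lipschitz function $f$ of a standard normal vector, $e^{\E f}\le\E e^f\le e^{\E f+l^2/2}$. Write $\gamma=\exp\E\log(p_jp_k)$. Then
\[
\E\{(1-p_1)p_jp_k\}\le\sqrt\varepsilon\,(\E p_j^2p_k^2)^{1/2}\le\sqrt\varepsilon\,e^{4D}\gamma,\qquad
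\E(p_1^2p_jp_k)\ge\gamma e^{2\E\log p_1}\ge\tfrac14e^{-D}\gamma .
\]
With $\omega\le D(1-p_1)$, these give $\int\kappa\,dt\le4De^{5D}\sqrt\varepsilon\,\cN$. This contradicts (\ref{eq:final}) as soon as $16De^{5D}H(D)\sqrt\varepsilon<1$, a condition that involves only $c^*$. Theorem 1 is proved. \hfill$\square$

\subsection*{Implementation}

The proof suggests a nested calculation. For a trial $\Sigma$, an inner convex minimization finds the $\mu$ that matches the prevalences, and (\ref{eq:c}) gives the c-statistics. An outer iteration adjusts the $D_{jk}$, which are linear coordinates for $\Sigma$. Whenever all the c-statistics are below $\Phi(\sqrt2)\approx0.92$, Lemma 3(i) and (\ref{eq:apriori}) confine every solution to
\[
2z_{jk}^2\le D_{jk}\le\frac{2z_{jk}^2}{1-\bar z^2/2},
\]
whatever the prevalences.

Lemma 1 supplies the Jacobian of the outer problem. Under either condition of Theorem 1, this Jacobian is invertible at every nonsingular $\Sigma$. Indeed, a direction $B$ in its kernel would satisfy (\ref{eq:balance}) with $\Sigma$ held fixed and $\lambda_{jk}=1$. Then $y_j=0$, so (\ref{eq:Delta}) is not needed, and the same contradiction follows. Newton's method therefore converges locally to such a solution, and Theorem 1 guarantees that there is no other. We have not studied the numerical performance of this scheme.

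\subsection*{Remarks}

For a calibrated multinomial model with logit-normal risks and pairwise c-statistics of at most 0.8, the prevalences and c-statistics determine the whole distribution of risks. They therefore determine the pairwise $R^2$ values used in sample size calculations, the polytomous discrimination index, and the expected utility of any decision rule based on the risks. As in the binary case, the choice of family is an assumption. In addition, Theorem 1 concerns uniqueness only. We have not characterized which summaries can be attained by a logit-normal distribution.

Together, the theorems show that there is a critical level of discrimination, at least 0.8 and strictly less than 1, below which identification holds for all $K$ and all prevalences. We do not know its value, and we do not expect 0.8 to be sharp. The counterexamples involve very rare categories and c-statistics very close to 1, and the $\varepsilon(c^*)$ produced by our proof is very small. Some published models fall in the gap. For example, the ovarian tumor model discussed by Pate et al.\ (2023) has pairwise c-statistics from 0.71 to 0.99. For such summaries, the equality between the numbers of equations and unknowns is not by itself a guarantee of uniqueness.

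\section*{References}

Aitchison, J., and S. M. Shen. 1980. ``Logistic-Normal Distributions: Some Properties and Uses.'' \emph{Biometrika} 67: 261--272.

Cordero-Erausquin, D. 2019. ``On Matrix-Valued Log-Concavity and Related Pr\'ekopa and Brascamp--Lieb Inequalities.'' \emph{Advances in Mathematics} 351: 96--116. Numbering follows arXiv:1801.04862.

Cordero-Erausquin, D., M. Fradelizi, and B. Maurey. 2004. ``The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems.'' \emph{Journal of Functional Analysis} 214: 410--427.

Gehringer, C. K., G. P. Martin, B. Van Calster, K. L. Hyrich, S. M. M. Verstappen, and J. C. Sergeant. 2023. ``How to Develop, Externally Validate, and Update Multinomial Prediction Models.'' arXiv:2312.12008.

Miranda, C. 1940. ``Un'osservazione su un teorema di Brouwer.'' \emph{Bollettino dell'Unione Matematica Italiana} (2) 3: 5--7.

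Pate, A., R. D. Riley, G. S. Collins, M. van Smeden, B. Van Calster, J. Ensor, and G. P. Martin. 2023. ``Minimum Sample Size for Developing a Multivariable Prediction Model Using Multinomial Logistic Regression.'' \emph{Statistical Methods in Medical Research} 32: 555--571.

Pr\'ekopa, A. 1973. ``On Logarithmic Concave Measures and Functions.'' \emph{Acta Scientiarum Mathematicarum} 34: 335--343.

Raufi, H. 2013. ``Log Concavity for Matrix-Valued Functions and a Matrix-Valued Pr\'ekopa Theorem.'' arXiv:1311.7343.

Sadatsafavi, M., T. Y. Lee, and J. Petkau. 2024. ``Identification of Distributions for Risks Based on the First Moment and c-Statistic.'' arXiv:2409.09178.

Van Calster, B., Y. Vergouwe, C. W. N. Looman, V. Van Belle, D. Timmerman, and E. W. Steyerberg. 2012. ``Assessing the Discriminative Ability of Risk Models for More Than Two Outcome Categories.'' \emph{European Journal of Epidemiology} 27: 761--770.

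\section*{Appendix}

We prove Theorem 2. Categories 1 and 2 will be sharply separated by one predictor, and each remaining category will be a very rare variant of category 2. The c-statistics of a rare category against categories 1 and 2 should determine two parameters, a slope and a residual variance. After the slope is eliminated, the equation for the residual variance turns out to have more than one root.

\subsubsection*{The family}

Below, $i$ and $l$ range over $3,\dots,K$. Let $Z$ be standard normal, and let $\xi=(\xi_3,\dots,\xi_K)\sim\mbox{Normal}(0,\Omega)$ be independent of $Z$. For large $\tau$, set
\[
\eta_2-\eta_1=\alpha_2+\nu Z,\qquad \eta_i-\eta_2=\alpha_i+\beta_iZ+\xi_i,\qquad \beta_i=\frac{4\tau}3+\frac{b_i}\tau .
\]
The intercepts are chosen so that $m_i=\epsilon$ and $m_2/(m_1+m_2)=\Phi(-\tau)$. There are $K(K-1)/2$ free parameters:
\[
\nu\in[\nu_0,\nu_0+1],\qquad b_i,\qquad S_i=\Var\xi_i,\qquad T_{il}=\Var(\xi_i-\xi_l).
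\]
We let $(b,S,T)$ range over a compact box on which $\Omega$ is positive definite. Different parameter values then give different nonsingular $\Sigma$.

We take three limits in turn: $\epsilon\to0$, $\nu_0\to\infty$, and $\tau\to\infty$. Each argument remains valid along convergent sequences of parameters, so each limit is uniform over the box. Write $\sigma(t)=1/(1+e^{-t})$ and $I(y)=\int_0^\infty e^{yu-u^2/2}du$. Let $\zeta\sim\mbox{Normal}(S,2S)$, and define
\[
\Psi_1(S)=\int_{-\infty}^\infty\frac w{e^w-1}P(\zeta<w)\,dw,\qquad
\Psi_2(S)=\int_{-\infty}^\infty2e^{-w/2-|w|/4}P(\zeta<w)\,dw .
\]

\emph{First limit.} As $\epsilon\to0$, $\sum_ip_i\to0$ in mean. So $p_2\to\sigma(\nu(Z-\tau_\nu))$ in mean, where $\tau_\nu$ gives this variable the expectation $\Phi(-\tau)$. Also, $p_i$ is proportional to $e^{\beta_iZ+\xi_i}p_2$. By dominated convergence, the law of $(Z,\xi)$ in each category converges in total variation.

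In the limit, $Z$ and $\xi$ are independent within each category. The law of $\xi$ is $\mbox{Normal}(0,\Omega)$ in categories 1 and 2, and $\mbox{Normal}(\Omega e_i,\Omega)$ in category $i$. The PDFs of $Z$ in categories 1, 2, and $i$ are proportional to
\[
\phi(Z)\sigma(-\nu(Z-\tau_\nu)),\qquad \phi(Z)\sigma(\nu(Z-\tau_\nu)),\qquad \phi(Z)e^{\beta_iZ}\sigma(\nu(Z-\tau_\nu)).
\]
Thus $c_{12}$ tends to a function $c^0(\tau,\nu)$ of $\tau$ and $\nu$ alone. With $S=S_i$, and $Z$ drawn from category $i$, the limiting discordance probabilities are
\[
1-c_{1i}=P\{\zeta<(\nu+\beta_i)(Z'-Z)\},\qquad 1-c_{2i}=P\{\zeta<\beta_i(Z'-Z)\},
\]
where $Z'$ is drawn from category 1 and category 2, respectively.

\emph{Second limit.} As $\nu_0\to\infty$, we have $\tau_\nu\to\tau$ and $c^0(\tau,\nu)\to1$. For $c_{1i}$, substitute $t=\nu(Z-\tau_\nu)$ and $t'=\nu(Z'-\tau_\nu)$, and use $\int\sigma(t)\sigma(-t-w)\,dt=w/(e^w-1)$. This gives
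\[
\nu_0^2(1-c_{1i})\to\frac{\phi(\tau)\,\Psi_1(S_i)}{\Phi(\tau)\,I(\beta_i-\tau)} .
\]
Dominated convergence applies because $\phi(Z)e^{\beta_iZ}$ is bounded and $P\{\zeta<(1+\beta_i/\nu)w\}\le P(\zeta<w)$ for $w<0$.

The variable $u=Z-\tau$ has a limiting PDF on $(0,\infty)$, equal to $e^{-\tau u-u^2/2}/I(-\tau)$ in category 2 and $e^{(\beta_i-\tau)u-u^2/2}/I(\beta_i-\tau)$ in category $i$. Substituting $s=\beta_iu$, we find that $\beta_i^2I(\beta_i-\tau)I(-\tau)(1-c_{2i})$ tends to
\begin{equation}\label{eq:double}
\int_0^\infty\!\!\int_0^\infty\exp\Big\{\Big(1-\frac\tau{\beta_i}\Big)s-\frac\tau{\beta_i}s'-\frac{s^2+s'^2}{2\beta_i^2}\Big\}P(\zeta<s'-s)\,ds\,ds' .
\end{equation}

\emph{Third limit.} As $\tau\to\infty$, $\tau/\beta_i\to3/4$. The integrand in (\ref{eq:double}) is eventually dominated by the integrable function $e^{0.3s-0.7s'}P(\zeta<s'-s)$. Integrating the limit at fixed $w=s'-s$ shows that (\ref{eq:double}) tends to $\Psi_2(S_i)$. Since $I(y)\sim\sqrt{2\pi}\,e^{y^2/2}$ as $y\to\infty$, we also have $I(\beta_i-\tau)/I(\tau/3)\to e^{b_i/3}$.

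For two rare categories, $\beta_i-\beta_l=O(1/\tau)$, and the difference in $Z$ between subjects from them is bounded in probability. So only $\xi_i-\xi_l$ matters for $c_{il}$. It is normal with variance $T_{il}$ in both categories, and its two means differ by $T_{il}$.

In summary, put $k_1=\nu_0^2\Phi(\tau)I(\tau/3)/\phi(\tau)$ and $k_2=(4\tau/3)^2I(\tau/3)I(-\tau)$. In the iterated limit, uniformly over the box,
\begin{equation}\label{eq:limits}
k_1(1-c_{1i})\to e^{-b_i/3}\Psi_1(S_i),\qquad
\frac{k_2(1-c_{2i})}{k_1(1-c_{1i})}\to R(S_i):=\frac{\Psi_2(S_i)}{\Psi_1(S_i)},\qquad
c_{il}\to\Phi\big(\sqrt{T_{il}/2}\big).
\end{equation}

\subsubsection*{The function $R$ is not monotonic}

Both $\Psi_1$ and $\Psi_2$ are integrals of functions of at most exponential growth against the PDF of $\zeta$. So $R$ is real-analytic on $(0,\infty)$. As $S\to0$, $\Psi_1\to\pi^2/6$ and $\Psi_2\to8/3$. Hence $R(0+)=16/\pi^2$.

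For large $S$, let $W_0$ be exponential with mean 2. Expanding the square in the PDF of $\zeta$ gives
\[
P(\zeta<w)=(\pi S)^{-1/2}e^{-S/4}e^{w/2}\,\E e^{-(w-W_0)^2/(4S)} .
\]
Let $W_1$ and $W_2$ be independent of $W_0$, with PDFs $w/\{2\pi^2\sinh(w/2)\}$ and $e^{-|w|/4}/8$. They have mean zero and variances $2\pi^2$ and 32. Then, as $S\to\infty$,
\[
R(S)=\frac{16}{\pi^2}\cdot\frac{\E e^{-(W_2-W_0)^2/(4S)}}{\E e^{-(W_1-W_0)^2/(4S)}}=\frac{16}{\pi^2}\Big\{1-\frac{32-2\pi^2}{4S}+o(1/S)\Big\}.
\]
So $R$ has the same limit at both ends of $(0,\infty)$, and lies strictly below that limit for all large $S$. It therefore attains its minimum at some $S^*>0$. By analyticity, this minimizer is isolated.

\subsubsection*{Matching the c-statistics exactly}

We use the Poincar\'e--Miranda theorem (Miranda 1940). Consider a continuous map from a box in $\mathbb{R}^n$ to $\mathbb{R}^n$, and a target point. Suppose that, for each $a$, the $a$th coordinate of the map is strictly below its target on one of the two faces orthogonal to the $a$th axis, and strictly above it on the other. Then the target is attained in the interior of the box.

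Choose $0<h<S^*/(2K)$ with $R(S^*\pm h)>R(S^*)$. Let each $S_i$ range over $[S^*-h,S^*+h]$ and each $T_{il}$ over $[2S^*-h,2S^*+h]$. The off-diagonal entries of $\Omega$ are then at most $3h/2$ in absolute value, so $\Omega$ is diagonally dominant and positive definite. Let each $b_i$ range over $[-\bar b,\bar b]$, with $\bar b$ so large that $e^{-b_i/3}\Psi_1(S_i)$ is above 2 at one end and below $1/2$ at the other.

Restricting each $S_i$ to one of the two halves of its interval produces $2^{K-2}$ boxes with disjoint interiors. On every one of them, pair parameters with statistics and targets as follows:
\begin{itemize}
\item $b_i$ with $k_1(1-c_{1i})$, and target 1;
\item $S_i$ with $k_2(1-c_{2i})/\{k_1(1-c_{1i})\}$, and a target strictly between $R(S^*)$ and the smaller of $R(S^*\pm h)$;
\item $T_{il}$ with $c_{il}$, and target $\Phi(\sqrt{S^*})$;
\item $\nu$ with $c_{12}$, and a target strictly between $c^0(\tau,\nu_0)$ and $c^0(\tau,\nu_0+1)$.
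\end{itemize}
Since $c^0(\tau,\nu)$ is less than 1 and tends to 1, there are arbitrarily large $\nu_0$ with $c^0(\tau,\nu_0)<c^0(\tau,\nu_0+1)$. Choose $\tau$ large, then such a $\nu_0$ large, and then $\epsilon$ small. By (\ref{eq:limits}) and the first limit, all the face conditions hold strictly on all the boxes.

Each box thus contains an interior solution. The targets are the same for all boxes and determine every pairwise c-statistic. This gives $2^{K-2}$ different distributions with identical summaries. The face conditions persist under small changes in the targets and in the prevalences, so the conclusion holds on an open set of summaries.

Finally, let $K=3$, so that the determinant of $\Sigma$ on $\cH$ is proportional to $\nu^2S_3$. Choose $S^{(1)}<S^{(2)}$ at which $R<16/\pi^2$, with $S^{(2)}/S^{(1)}$ as large as desired. Choose a target for $R$ that is above both values and below $16/\pi^2$. The two limits of $R$ provide $0<S^{(0)}<S^{(1)}$ and $S^{(3)}>S^{(2)}$ at which $R$ exceeds the target. The same argument, with $S_3$ in $[S^{(0)},S^{(1)}]$ and in $[S^{(2)},S^{(3)}]$, gives two distributions with identical summaries. For $\nu_0\ge1$, the ratio of their determinants is at least $S^{(2)}/(4S^{(1)})$. \hfill$\square$

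\end{document}
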